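# A Short Proof of the Guarantees for Overparameterized Alternating Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Arvanitakis, Srinivas and Vijayaraghavan (NeurIPS 2025) proved that randomly initialized Alternating Least Squares (ALS) with $k=O(r^2)$ components decomposes a mildly conditioned $n\times n\times n$ tensor of rank $r$. They also proved a guarantee for low-rank approximation. We give a short proof of both theorems. Once the Gram matrices of the initialization are fixed, the first ALS update is *linear* in a uniformly random rotation. This lets us analyze the true iterates directly, with no approximation of the pseudoinverse, no net argument, no polynomial anticoncentration inequality and no perturbation theory for subspaces. The proof also widens the admissible range from $cr^2\le k\le n^{\gamma_0}$ to $r^2\le k\le n/2$, whatever the condition numbers of the factors.

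## 1 Introduction

ALS is the standard heuristic for writing a tensor $T\in\mathbb R^{n\times n\times n}$ as a short sum of rank-one terms. It works with the objective

$$f(X,Y,Z)=\Big\|T-\sum_{j=1}^k x_j\otimes y_j\otimes z_j\Big\|_F^2,\qquad X,Y,Z\in\mathbb R^{n\times k},$$

and repeatedly minimizes over one of the three matrices with the other two frozen. Each such step is a linear regression, but $f$ is not convex, and global guarantees are scarce.

Arvanitakis, Srinivas and Vijayaraghavan [ASV25] obtained such a guarantee through overparameterization. Suppose $T$ has rank $r$, with factor matrices $A,B,C$. After one iteration, every $x_j\otimes y_j$ lies in the $r^2$-dimensional space $\operatorname{colspan}(A\otimes B)$. If these $k$ vectors span that space, the next update of $Z$ fits $T$ exactly. Independent random vectors would span it. The difficulty is that the first iteration multiplies by a pseudoinverse, which couples all $k$ columns. Most of the analysis in [ASV25] is devoted to proving a robust form of the spanning property despite this coupling.

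**Question.** *Can one see directly that the first iteration of ALS preserves the randomness of the initialization?*

One can. The coupling comes from an inverse Gram matrix, and rotating the initialization does not change its Gram matrix. We therefore freeze the Gram matrix and use only the randomness of the rotation. This gives the following.

- In exact arithmetic, a one-paragraph argument shows that ALS with $k=r^2$ fits $T$ in two iterations, almost surely (Section 3). The experiments of [ASV25] show a threshold at this value of $k$.
- A quantitative form of the same argument (Sections 4 and 5) proves both theorems of [ASV25] in full. This includes polynomial running time with an inexact solver, and an approximation factor independent of both $n$ and $k$.

### 1.1 Related Work

**Comparison to the original proof.** The theorems, and the reduction to the spanning property, are due to [ASV25]. Their proof then has four stages:

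1. The pseudoinverse is replaced by a scaled transpose, using Bernstein's inequality and Gershgorin's theorem.
2. The least singular value of the resulting surrogate matrix is bounded with a net and the Carbery–Wright inequality.
3. The bound is carried back to the true iterates through an auxiliary matrix that converts a Khatri–Rao product into a Kronecker product.
4. Noise is handled with the Hanson–Wright and Davis–Kahan theorems.

Stages 1 and 3 cause the restriction $k\le n^{\gamma_0}$, and the net causes the constant in $k\ge cr^2$. We have no surrogate, so stages 1 and 3 disappear. Stage 2 becomes a one-dimensional small-ball estimate, and stage 4 becomes the evaluation of one explicit choice of $Z$. We know of no other proof of these theorems.

**Least singular values of Khatri–Rao products.** We bound a least singular value by the distance of each column from the span of the others. This is a standard device (see, e.g., [TV10]), and Bhaskara, Charikar, Moitra and Vijayaraghavan [BCMV14] applied it to Khatri–Rao products. Anari et al. [ADM+18] showed that it suffices for each coordinate to be anticoncentrated given the others, by pivoting on the largest entry of a normal vector. Our deduction of Theorem 4.1 from Lemma 4.2 is a simple case of their method, and we prove it in full. Splitting a Gaussian matrix into its Gram matrix and an independent rotation is classical [Eat89]. Our contribution is to show that this splitting gives the ALS iterates the required coordinatewise anticoncentration.

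**Other guarantees for iterative methods.** Wang et al. [WWL+20] analyze a variant of gradient descent with $k=O(r^{7.5}\log n)$. Versions of ALS without overparameterization are analyzed for orthogonal or incoherent factors in [SV17, HINW25]. Whether $k=o(r^2)$ can suffice is posed as an open problem in [ASV26], and [ZTY+26] reports machine-generated theorem candidates on that problem. We do not address it.

## 2 Algorithm, Results, and Preliminaries

We study Algorithm 1 of [ASV25], which updates the three modes in parallel.

> **Algorithm 1 (ALS).** Draw $X^{(0)},Y^{(0)},Z^{(0)}\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1)$ entries. For $t=0,1,\dots$, let $X^{(t+1)},Y^{(t+1)},Z^{(t+1)}$ be the minimum-norm minimizers of
> $$f(\,\cdot\,,Y^{(t)},Z^{(t)}),\qquad f(X^{(t)},\,\cdot\,,Z^{(t)}),\qquad f(X^{(t)},Y^{(t)},\,\cdot\,).$$
> If one of the three resulting triples has objective at most $\varepsilon$, return it.

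As in [ASV25], the solver returns each minimizer to within Frobenius distance $\xi$, in time $\operatorname{poly}(n,\log(1/\xi))$. The case $\xi=0$ is exact arithmetic.

Throughout the paper,

$$T=S+E,\qquad S=\sum_{i=1}^r a_i\otimes b_i\otimes c_i,\qquad \max\{2,r^2\}\le k\le n/2. \tag{1}$$

The tensor $E$ is arbitrary but fixed. The factor matrices $A,B,C\in\mathbb R^{n\times r}$ have full column rank and condition numbers at most $\kappa$. Given $\delta,\varepsilon\in(0,1)$, we require

$$\xi\le\Big(\frac{\delta\varepsilon}{n\kappa(1+\|T\|_F)}\Big)^{\alpha} \tag{2}$$

for a large absolute constant $\alpha$. At this precision, an iteration takes time polynomial in $n$ and $\log\big(\kappa(1+\|T\|_F)/(\delta\varepsilon)\big)$.

**Theorem 2.1** (Decomposition). *Assume (1) and (2), with $E=0$. With probability at least $1-\delta$, Algorithm 1 stops within two iterations and returns a triple with objective at most $\varepsilon$. In exact arithmetic, $f(X^{(1)},Y^{(1)},Z^{(2)})=0$ almost surely.*

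When $E\neq0$, the stopping test may never succeed. As in the proof in [ASV25], the guarantee then concerns a triple computed in the second iteration.

**Theorem 2.2** (Low-rank approximation). *Assume (1) and (2). With probability at least $1-\delta$,*

$$f(X^{(1)},Y^{(1)},Z^{(2)})\le O\big(r^{33}\kappa^{8}\delta^{-12}\big)\,\|E\|_F^2+\varepsilon .$$

Constants hidden in $O(\cdot)$ are absolute, and we have not optimized the exponents.

Theorems 2.1 and 2.2 of [ASV25] assume $\kappa\le r^{c_0}$ and $cr^2\le k\le n^{\gamma_0}$, where $c$ and $\gamma_0$ may depend on the constant $c_0$. They assert that, with probability $1-o(1)$, ALS reaches objective $\varepsilon$ and $\operatorname{poly}(r)\|E\|_F^2+\varepsilon$ respectively, in $O(1)$ iterations and polynomial time.[^1] Both follow from the theorems above. Take $c=2$ and $\gamma_0=1/2$, which imply the range in (1). Then take $\delta=1/n$ in Theorem 2.1 and $\delta=1/r^2$ in Theorem 2.2.

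[^1]: The failure probability in [ASV25] tends to zero as $r\to\infty$. Their Theorem 2.2 is printed with $\|E\|_F$ unsquared, while its formal version, Theorem B.3, has $\|E\|_F^2$. Under their normalization $\|T\|_F=1$, the printed form follows from the squared one, since each least squares optimum is at most $1$.

### 2.1 Notation and Preliminaries

We write $\|M\|$ for the spectral norm, $M^\dagger$ for the pseudoinverse, and $\sigma_i(M)$ for the $i$-th largest singular value. If $M$ has $k$ columns, $\overline M$ denotes its first $r^2$ columns.

The Khatri–Rao product $M\odot N$ has columns $m_j\otimes n_j$, so it is a column submatrix of the Kronecker product $M\otimes N$. It satisfies

$$(AM)\odot(BN)=(A\otimes B)(M\odot N),\qquad \|M\odot N\|_F\le\|M\|_F\|N\|_F. \tag{3}$$

Subscripts in parentheses denote the flattenings of a tensor, arranged so that

$$S_{(1)}=A(B\odot C)^\top,\qquad S_{(2)}=B(A\odot C)^\top,\qquad S_{(3)}=(A\odot B)C^\top .$$

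We use the following standard properties of Gaussian matrices.

**Fact 2.3.** *Let $W$ be a $d\times k$ standard Gaussian matrix, with $k\ge2$ and $d\ge k+2$. Let $W=\Theta R$ be its thin QR factorization, where $R$ has positive diagonal.*

1. *[Eat89, Chapter 7] The factor $\Theta$ is uniformly distributed among $d\times k$ matrices with orthonormal columns, and is independent of $R$. Any $m\le d-k$ of its rows have a joint Lebesgue density. For a fixed unit vector $w$, the vector $\theta=\Theta^\top w$ is distributed as the first $k$ coordinates of a uniform unit vector in $\mathbb R^d$. Its density on the unit ball is proportional to $(1-\|\theta\|^2)^{(d-k-2)/2}$.*
2. *[HMT11, Proposition 10.2] $\mathbb E\|R^{-1}\|=\mathbb E\|W^\dagger\|\le e\sqrt d/(d-k)$.*

We only need $d=n$ and $d=n-r+1$. By (1) we have $r-1\le r^2/4\le n/8$, so $d-k\ge 3n/8>1$ in both cases. Hence the fact applies, and

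$$\mathbb E\|W^\dagger\|\le 8/\sqrt n. \tag{4}$$

Our only anticoncentration inequality is the following.

**Claim 2.4.** *Let $\theta$ be as in Fact 2.3. Suppose a Borel set $\mathcal S\subseteq\mathbb R^k$ meets every line in some fixed direction in an interval of length at most $2\ell$. Then $\mathbb P(\theta\in\mathcal S)\le\mathbb P(|\theta_1|\le\ell)\le\ell\sqrt d$.*

*Proof.* The density of $\theta$ is radial, so we may take the direction to be $e_1$. On each such line, the density is a nonincreasing function of $|\theta_1|$. The interval $[-\ell,\ell]$ therefore has the most mass, which gives the first inequality. The second holds because the density of $\theta_1$ is at most $\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{d/(2\pi)}$. $\square$

## 3 Analysis of the Algorithm

From now on, $X,Y,Z$ denote the initialization. Let $G=(Y\odot Z)^\top(Y\odot Z)$, which is almost surely invertible. Its entries are $G_{lj}=\langle y_l,y_j\rangle\langle z_l,z_j\rangle$, so *$G$ depends only on the Gram matrices $Y^\top Y$ and $Z^\top Z$*. Define

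$$H=n^2\big((Y\odot Z)^\dagger\big)^\top=n^2(Y\odot Z)G^{-1},\qquad H'=n^2\big((X\odot Z)^\dagger\big)^\top,$$

and the $r\times k$ matrices

$$P=(B\odot C)^\top H,\qquad Q=(A\odot C)^\top H'.$$

The matrix $P$ is a function of $(Y,Z)$, and $Q$ is a function of $(X,Z)$. In exact arithmetic, the first iteration gives

$$n^2X^{(1)}=T_{(1)}H=AP+E_{(1)}H,\qquad n^2Y^{(1)}=T_{(2)}H'=BQ+E_{(2)}H'. \tag{5}$$

Row $i$ of $P$ is

$$n^2\,b_i^\top Y\,D_i\,G^{-1},\qquad\text{where } D_i=\operatorname{diag}\big(\langle c_i,z_1\rangle,\dots,\langle c_i,z_k\rangle\big). \tag{6}$$

Each $D_i$ is almost surely invertible. So once $Z$ and $Y^\top Y$ are fixed, row $i$ of $P$ is an invertible linear function of $b_i^\top Y$.

The analysis centers on the square matrix

$$L=\overline P\odot\overline Q\in\mathbb R^{r^2\times r^2}.$$

If $L$ is invertible, set $K=L^{-1}(I_r\odot I_r)C^\top$, and let $Z^*=[\,n^4K^\top\ \ 0\,]\in\mathbb R^{n\times k}$. This is our candidate for the next update of $Z$. By (3),

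$$(A\overline P\odot B\overline Q)\,K=(A\otimes B)(I_r\odot I_r)C^\top=S_{(3)}. \tag{7}$$

If $E=0$ and $\xi=0$, then (5) and (7) give $f(X^{(1)},Y^{(1)},Z^*)=0$. The exact-arithmetic statement of Theorem 2.1 therefore follows from the next proposition.

**Proposition 3.1.** *The matrix $L$ is almost surely invertible.*

*Proof.* Write $Y=\Theta R$ and condition on $Z$ and $R$. Since $B$ has full column rank and $r\le n-k$, Fact 2.3 shows that $B^\top Y=(B^\top\Theta)R$ has a density on $\mathbb R^{r\times k}$. By (6), so does $P$. Averaging over $R$, we see that $P$ has a density given $Z$. The same holds for $Q$, and $P$ and $Q$ are independent given $Z$. Hence $(P,Q)$ has a density. Now $\det L$ is a polynomial in $(P,Q)$. It is not the zero polynomial, since $L=I$ when the first $r^2$ column pairs $(p_j,q_j)$ list the pairs $(e_i,e_l)$ in order. Its zero set therefore has measure zero. $\square$

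To allow for noise and an inexact solver, we need a bound on $\|L^{-1}\|$. The next section obtains one from the same idea, without using Proposition 3.1.

## 4 Least Singular Value Bound through Rotation Invariance

**Theorem 4.1.** *With probability at least $1-\delta$,*

$$\sigma_{r^2}(L)\ge\frac{\delta^4}{22^4\,r^{14}}\;\sigma_r(A)\,\sigma_r(B)\,\sigma_r(C)^2 .$$

When $E=0$ and $\xi=0$, the matrix $X^{(1)}\odot Y^{(1)}$ contains $n^{-4}(A\otimes B)L$ as a column submatrix. So this also recovers Theorem 4.1 of [ASV25], under the scaling of the factors used there.

We first show that no entry of $P$ can be predicted from the other entries.

**Lemma 4.2.** *Fix $i\in[r]$, $j\in[k]$ and $\eta>0$. Let $\phi$ be any Borel function of $X$, $Z$ and the entries of $P$ other than $P_{ij}$. Then*

$$\mathbb P\big(|P_{ij}-\phi|\le\eta^2\sigma_r(B)\sigma_r(C)\big)\le 11\eta .$$

*By symmetry, the same holds with $(Q,Y,A)$ in place of $(P,X,B)$.*

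*Proof.* Put $t=\eta^2\sigma_r(B)\sigma_r(C)$ and $u=D_i^{-1}Ge_j$.

**Moving one entry.** Let $V$ be the orthogonal complement of $\{b_l:l\ne i\}$, which has dimension $n-r+1$. The projection of $b_i$ onto $V$ has length $\beta\ge\sigma_r(B)$. In an orthonormal basis of $V$, write this projection as $\beta w$. In the same basis, the projection of $Y$ onto $V$ is a standard Gaussian matrix, with QR factorization $\Theta R$.

Condition on $X$, $Z$, $R$ and the projection of $Y$ onto $V^\perp$. This leaves $\Theta$ uniform. It fixes $Y^\top Y$, and hence $G$ and $u$. It also fixes $b_l^\top Y$ for $l\neq i$, and hence all rows of $P$ except row $i$. By (6), row $i$, written as a column vector, equals

$$\mu+n^2\beta\,G^{-1}D_iR^\top\theta,\qquad\text{where }\theta=\Theta^\top w\text{ and }\mu\text{ is fixed.}$$

Let $v=(R^\top)^{-1}u$. Replacing $\theta$ by $\theta+\tau v$ adds $\tau n^2\beta$ to $P_{ij}$. It changes no other entry of $P$, so it does not change $\phi$. The set of $\theta$ with $|P_{ij}-\phi|\le t$ therefore meets each line parallel to $v$ in an interval of length $2t\|v\|/(n^2\beta)$. By Claim 2.4, its conditional probability is at most $t\sqrt n\,\|R^{-1}\|\,\|u\|/(n^2\beta)$. Taking expectations and using (4), we get, for every $s>0$,

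$$\mathbb P(|P_{ij}-\phi|\le t)\le\frac{8ts}{n^2\beta}+\mathbb P(\|u\|>s). \tag{8}$$

**The size of $u$.** We have $u_l=G_{lj}/\langle c_i,z_l\rangle$. Given $Y$ and $Z^\top Z$, both $G$ and $\|z_l\|$ are fixed, while $z_l/\|z_l\|$ is uniform on the sphere. So for every $x>0$, Claim 2.4 gives

$$\mathbb P(|u_l|>x)\le\frac{\sqrt n}{x\|c_i\|}\;\mathbb E\frac{|G_{lj}|}{\|z_l\|}
=\frac{\sqrt n}{x\|c_i\|}\;\mathbb E|\langle y_l,y_j\rangle|\;\,\mathbb E\frac{|\langle z_l,z_j\rangle|}{\|z_l\|}.$$

The product of the last two expectations is at most $n\cdot\sqrt n$ for $l=j$, and at most $\sqrt n\cdot1$ for $l\ne j$. Since $k\le n/2$, it follows that $\sum_l\mathbb P(|u_l|>x)\le 3n^2/(2x\|c_i\|)$. Therefore

$$\mathbb P(\|u\|>s)\le\sum_l\mathbb E\min\Big\{1,\frac{u_l^2}{s^2}\Big\}=\int_0^1\sum_l\mathbb P\big(|u_l|>s\sqrt x\big)\,dx\le\frac{3n^2}{s\|c_i\|}.$$

Take $s=n^2/(\eta\|c_i\|)$. Since $\|c_i\|\ge\sigma_r(C)$, the right side of (8) is at most $8\eta+3\eta$. $\square$

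**Proof of Theorem 4.1.** Let $\eta=\delta/(22r^3)$ and fix $j\le r^2$. Choose a unit vector orthogonal to the $r^2-1$ columns of $L$ other than column $j$, as a Borel function of those columns. View it as an $r\times r$ matrix $U$. The distance $d_j$ from column $j$ to the span of the other columns satisfies $d_j\ge|p_j^\top Uq_j|$.

Let $U_{il}$ be the first entry of largest magnitude, so that $|U_{il}|\ge1/r$. Isolating one variable at a time, write

$$(Uq_j)_i=U_{il}\,(Q_{lj}-\psi),\qquad p_j^\top Uq_j=(Uq_j)_i\,(P_{ij}-\phi).$$

The second equation defines $\phi$ when $(Uq_j)_i\ne0$, and otherwise we set $\phi=0$. Both $\psi$ and $\phi$ are functions of $(P,Q)$. The function $\psi$ does not involve $Q_{lj}$, and $\phi$ does not involve $P_{ij}$.

The indices $i$ and $l$ are determined by the columns other than $j$. Apply Lemma 4.2 to $Q$ once for each of the $r$ possible values of $l$, and to $P$ once for each of the $r$ possible values of $i$. Except with probability $22r\eta$, we obtain

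$$d_j\ge|U_{il}|\,|Q_{lj}-\psi|\,|P_{ij}-\phi|\ge\frac{\eta^4}{r}\,\sigma_r(A)\sigma_r(B)\sigma_r(C)^2 .$$

With probability at least $1-22r^3\eta=1-\delta$, this holds for all $j\le r^2$. Then $L$ is invertible, and row $j$ of $L^{-1}$ has norm $1/d_j$. Hence $\|L^{-1}\|\le\|L^{-1}\|_F\le r/\min_j d_j$, which is the claimed bound. $\square$

## 5 Robust Analysis

It remains to check that the candidate $Z^*$ tolerates noise. A first-moment bound suffices.

**Lemma 5.1.** *We have $\mathbb E\|H\|\le64n$. For every fixed matrix $F$ with $n^2$ columns, $\mathbb E\|F\overline H\|_F\le64r\|F\|_F$. The same bounds hold for $H'$.*

*Proof.* Since $Y\odot Z$ is a column submatrix of $Y\otimes Z$, we have $\sigma_k(Y\odot Z)\ge\sigma_k(Y)\sigma_k(Z)$. Thus $\|H\|\le n^2\|Y^\dagger\|\|Z^\dagger\|$, and the first bound follows from (4) and independence.

Let $\Theta_1,\Theta_2$ be independent uniformly random $n\times n$ orthogonal matrices. Replacing $(Y,Z)$ by $(\Theta_1Y,\Theta_2Z)$ preserves their distribution and turns $H$ into $(\Theta_1\otimes\Theta_2)H$. The entries of $\Theta_1\otimes\Theta_2$ are centered and uncorrelated, with variance $1/n^2$. Hence

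$$\mathbb E_{\Theta_1,\Theta_2}\|F(\Theta_1\otimes\Theta_2)\overline H\|_F^2=\|F\|_F^2\,\|\overline H\|_F^2/n^2 .$$

By Jensen's inequality, $\mathbb E\|F\overline H\|_F\le\|F\|_F\,\mathbb E\|\overline H\|_F/n$. Finally, $\|\overline H\|_F\le r\|H\|$ because $\overline H$ has $r^2$ columns. $\square$

**Proof of Theorem 2.2.** We allow failure probability $7\delta$, since rescaling $\delta$ changes only constants. Put $\lambda=64r/\delta$. Recall that $AP=S_{(1)}H$ and $BQ=S_{(2)}H'$. By Lemma 5.1 and Markov's inequality, each of the six bounds

$$\|A\overline P\|_F,\ \|B\overline Q\|_F\le\lambda\|S\|_F,\qquad \|E_{(1)}\overline H\|_F,\ \|E_{(2)}\overline{H'}\|_F\le\lambda\|E\|_F,\qquad\|H\|,\ \|H'\|\le\lambda n^2$$

fails with probability at most $\delta$. Assume that all six hold, together with the conclusion of Theorem 4.1.

Let $X^{(1)},Y^{(1)}$ be the computed iterates, and put $\nu=\|E\|_F+n^2\xi$. We claim that

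$$\min_{Z'}\sqrt{f(X^{(1)},Y^{(1)},Z')}\le O\big(r^{33/2}\kappa^4\delta^{-6}\big)\,\nu. \tag{9}$$

If $\nu>\|S\|_F$, then $Z'=0$ gives $\|T\|_F\le2\nu$. So suppose $\nu\le\|S\|_F$. By (5), the matrices $n^2\overline{X^{(1)}}$ and $n^2\overline{Y^{(1)}}$ are within Frobenius distance $\lambda\nu$ of $A\overline P$ and $B\overline Q$ respectively. Expanding the product and using (3),

$$n^4\,\overline{X^{(1)}}\odot\overline{Y^{(1)}}=A\overline P\odot B\overline Q+\Delta,\qquad\|\Delta\|_F\le2\lambda^2\nu\|S\|_F+\lambda^2\nu^2\le3\lambda^2\nu\|S\|_F .$$

By (7), the choice $Z'=Z^*$ leaves the residual $E_{(3)}-\Delta K$. The matrix $I_r\odot I_r$ has $r$ orthonormal columns, so $\|K\|\le\|L^{-1}\|\|C\|$ and $\|S\|_F\le\sqrt r\,\|A\|\|B\|\|C\|$. Theorem 4.1 now gives

$$\|\Delta K\|_F\le3\lambda^2\sqrt r\,\|A\|\|B\|\|C\|^2\,\|L^{-1}\|\,\nu=O\big(r^{33/2}\kappa^4\delta^{-6}\big)\,\nu,$$

which proves (9).

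The computed $Z^{(2)}$ is within $\xi$ of a minimizer. This adds at most $\xi\|X^{(1)}\|_F\|Y^{(1)}\|_F$ to the norm of the residual. By (5), each of these two norms is at most $\lambda\|T\|_F+\xi$. Therefore

$$\sqrt{f(X^{(1)},Y^{(1)},Z^{(2)})}\le O\big(r^{33/2}\kappa^4\delta^{-6}\big)\big(\|E\|_F+n^2\xi\big)+\xi\big(\lambda\|T\|_F+\xi\big)^2 .$$

By (2), the terms containing $\xi$ sum to at most $\sqrt{\varepsilon/2}$. Squaring completes the proof. $\square$

**Proof of Theorem 2.1.** Apply Theorem 2.2 with $E=0$. With probability at least $1-\delta$, the triple $(X^{(1)},Y^{(1)},Z^{(2)})$ passes the stopping test. The algorithm then stops within two iterations, and any triple it returns has objective at most $\varepsilon$. The exact-arithmetic statement was proved in Section 3. $\square$

## 6 Conclusion

Given the Gram matrices of the initialization, the first ALS update is an invertible linear image of a block of a random rotation. This observation yields the decomposition and approximation guarantees of [ASV25], already at $k=r^2$. The size of the condition number plays no role in exact arithmetic, and enters the running time only through its logarithm.

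Like [ASV25], we treat parallel updates. For sequential updates, $Y^{(1)}$ depends on $X^{(1)}$, and the argument does not apply as written. The argument also fills the whole of $\operatorname{colspan}(A\otimes B)$, so the subquadratic regime of [ASV26] needs a different idea.
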